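# A Sharp Second-Order Condition for Quadratic Convergence in General Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the local minimizers whose second-order data guarantee that they can be computed at a quadratic rate. The functions are assumed to have locally Lipschitz Hessians. Form the reduced Hessian of the Fritz John Lagrangian for every multiplier, with no restriction on signs. If these matrices have no common null vector, then an iteration that uses only linear algebra, with a sufficiently small rank threshold, converges locally and Q-quadratically. It needs no constraint qualification, no strict complementarity, and no KKT multiplier. The condition is implied by the general second-order sufficient condition, in which the multiplier may depend on the direction.

Conversely, suppose that there is a common null vector and that the equality constraints satisfy a local error bound. Then every algorithm, even a randomized one using derivatives of all orders, converges at best linearly on some smooth problem with the same active set, the same ranks, and arbitrarily close second-order data.

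We also embed the iteration in a trust-region algorithm. Under boundedness assumptions, either it converges Q-quadratically to a Fritz John point, or every feasible limit point of its major iterates is a Fritz John point that violates the condition.

**Key Words:** Nonlinear programming, degeneracy, quadratic convergence, reduced Hessian, active set, trust region, Fritz John points, lower bounds.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction

This paper concerns the rate at which one can solve the general nonlinear programming problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & h(x)=0,\quad g(x)\le 0,\end{array}\tag{1.1}$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, and $g:\Re^n\to\Re^p$ have locally Lipschitz second derivatives. No relation between $m$, $n$, and $p$ is required.

For an index set $I\subset\{1,\dots,p\}$, let $c=(h,g_I)$, $q=m+|I|$, and $A=\nabla c$. The Fritz John Lagrangian is

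$$l(x,y)=\gamma f(x)+\lambda^Th(x)+\mu^Tg_I(x),\qquad y=(\gamma,\lambda,\mu)\in\Re^{1+q}.$$

El-Alem and El-Sobky (1997)[6] combined an active set with the normal and tangential steps of Byrd and Omojokun [18] and a penalty update of Yuan (1995)[22]. Their analysis allows the gradients of the active inequalities to be dependent, so the iterates may approach Fritz John points that are not KKT points. It gives no rate of convergence. This leaves the question of which solutions, regular or not, a step of this kind can reach quickly. One may also ask whether any other method could reach more of them.

Fast convergence without regularity has since been studied extensively. Wright (1998)[19] introduced the stabilized SQP method. Fernández and Solodov (2010)[9] showed that it converges superlinearly near a KKT multiplier that satisfies the second-order sufficient condition. For equality constraints, Izmailov and Solodov (2012)[15] weakened this requirement to noncriticality of the multiplier. A globally convergent version was given by Gill, Kungurtsev, and Robinson (2017)[10], and primal rates are studied by Wu, Wang, and Hu (2026)[21].

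Other methods first identify the active constraints, following Facchinei, Fischer, and Kanzow (1998)[8]. See Izmailov and Solodov (2004)[14], who also identify the rank of the Jacobian, and Wright (2005)[20]. The LP-Newton method of Facchinei, Fischer, and Herrich (2014)[7] relies on a primal-dual error bound. All of these results work near one suitable KKT multiplier. Problems without KKT multipliers were treated by Brezhneva and Tret'yakov (2007)[4] under higher-order regularity assumptions.

In the general second-order sufficient condition of Ioffe (1979)[13], however, the multiplier depends on the direction and may have $\gamma=0$. Anitescu (2002)[1] allowed for the first of these features. He proved superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition, for a method whose subproblems are nonconvex quadratically constrained programs.

Our approach is to use all multipliers at once. Let $x_*$ be feasible, let $I$ be its active set, and let the columns of $Z_*$ be an orthonormal basis of $T_*=\ker A_*^T$. Define

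$$N_*=\{y\in\Re^{1+q}:\nabla_xl(x_*,y)=0\}.$$

No sign is imposed on $y$. We call $x_*$ *jointly nonsingular* if

$$\bigcap_{y\in N_*}\ker\big(Z_*^T\nabla_x^2l(x_*,y)Z_*\big)=\{0\}.\tag{1.2}$$

This holds trivially if $T_*=\{0\}$. At a regular KKT point it says that the usual reduced Hessian is nonsingular. In general it is a rank condition, and it can hold even when every matrix in (1.2) is singular. We prove three results.

1. Under (1.2), a step computed from one singular value decomposition and one linear least-squares problem converges locally and Q-quadratically in $x$, provided that its rank threshold is small enough (Theorem 7.1). This covers every point that satisfies Ioffe's condition, and every point in Anitescu's setting.
2. Suppose that (1.2) fails at a local minimizer and that the equality constraints satisfy a local error bound. Then no algorithm converges superlinearly on all smooth problems with the same active set and ranks and with nearby second-order data (Theorem 7.2).
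3. A trust-region algorithm finds a suitable threshold by itself. Under boundedness assumptions, either it converges Q-quadratically to a Fritz John point, or the limit points of its major iterates are infeasible stationary points or Fritz John points that violate (1.2) (Theorem 8.1).

To our knowledge, neither a quadratic rate under Ioffe's condition alone nor a converse that applies to all algorithms has appeared before.

Several ingredients are borrowed. The identification of the rank follows [14]. Turning a rank deficiency into additional equations is the idea of deflation; see Leykin, Verschelde, and Zhao (2006)[16] and Hauenstein, Mourrain, and Szanto (2017)[12]. Condition (1.2) is a nondegeneracy condition on the intrinsic second derivative of singularity theory [2]. The last step of the lower bound is a bisection argument in the manner of Nemirovski and Yudin (1983)[17]. Discarding unsuccessful fast steps is the watchdog idea [5].

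Section 2 describes the algorithm and Section 3 lists the assumptions. Section 4 relates (1.2) to optimality conditions. Section 5 analyzes the step, and Section 6 constructs the problems used in the converse. The main theorems are in Sections 7 and 8, and Section 9 discusses their scope.

Gradients are columns, $M^+$ is the pseudoinverse of $M$, and norms are Euclidean unless indicated. A subscript $*$ denotes evaluation at $x_*$. The *second-order data* at a point are the values, gradients, and Hessians of $f$, $h$, and $g$ there. As in [6], $W(x)$ is the diagonal matrix whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. The constraint violation is $\theta(x)=\|(h(x),W(x)g(x))\|$.

## 2. Algorithm Outline

The algorithm alternates between trust-region steps on a penalty function and attempts at fast convergence.

### 2.1. Computing a Trial Step

The fast step at $x$ depends on a *type* $(I,r,\nu)$. This consists of an index set, a rank, and a switch $\nu\in\{0,1\}$ that indicates whether the objective takes part.

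Let $A_r$ be the singular value decomposition of $A(x)$ truncated to rank $r$. Let the columns of $Z$ be an orthonormal basis of $\ker A_r^T$. Given a threshold $\tau>0$, we select the type by the rule

$$\begin{aligned}I&=\{i:g_i(x)\ge-\tau\},\\ r&=\text{the number of singular values of }A(x)\text{ that exceed }\tau,\\ \nu&=1\ \text{ if and only if }\ \|Z^T\nabla f(x)\|\le\tau.\end{aligned}\tag{2.1}$$

Next we form a list of multipliers $y_j$. It contains the vectors $(0,v_j)$, where $\{v_j\}$ is an orthonormal basis of $\ker A_r$. If $\nu=1$, it also contains $(1,-A_r^+\nabla f(x))$. Put $H_j=\nabla_x^2l(x,y_j)$.

The step is $s=s^n+Z\bar s^t$. Its normal component is

$$s^n=-(A_r^T)^+c(x),$$

and $\bar s^t$ is the minimum-norm solution of

$$\underset{u}{\text{minimize}}\ \sum_j\big\|Z^T\big(\nabla_xl(x,y_j)+H_j(s^n+Zu)\big)\big\|^2.\tag{2.2}$$

Thus the tangential component tries to satisfy the reduced Newton equations of all the multipliers together.

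### 2.2. Testing the Step

Let $G$ be the matrix obtained by stacking the blocks $Z^TH_jZ$, and let

$$\omega(x)=\min_{\|u\|=1}\|Gu\|.$$

We set $\omega=\infty$ if $r=n$, and $\omega=0$ if $r<n$ and the list is empty. The residual is

$$R(x)=\|c(x)\|+\|A(x)-A_r\|+\nu\|Z^T\nabla f(x)\|+\chi(x),$$

where

$$\chi(x)=\min\Big\{\|\nabla_xl(x,y)\|:\ \gamma\ge0,\ \mu\ge0,\ \max\{\gamma+\textstyle\sum_i\mu_i,\ \|\lambda\|_\infty\}=1\Big\}.$$

For fixed $I$, the function $\chi$ is locally Lipschitz. It can be evaluated by solving $2m+1$ convex quadratic programs, and it is used only in the following test.

**ALGORITHM 2.1.** *(Newton Phase)* Given $z_0$ and $\tau$, do the following for $j=0,1,\dots$

- *Step 1.* At $z_j$, select the type by (2.1) and compute $s$, $\omega$, and $R$.
- *Step 2.* If $\omega<\tau$ or $\|s\|+R>2^{-j}\tau$, then stop with failure.
- *Step 3.* Set $z_{j+1}=z_j+s$.

### 2.3. Main Algorithm

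The merit function is $\Phi(x;\rho)=f(x)+\frac\rho2\theta(x)^2$. Its gradient $\nabla f+\rho(\nabla h\,h+\nabla g\,Wg)$ is locally Lipschitz.

A trust-region step $s$ satisfies $\|s\|\le\delta$ and the Cauchy decrease condition

$$Pred:=-\nabla\Phi^Ts-\tfrac12s^THs\ \ge\ \vartheta\|\nabla\Phi\|\min\Big\{\delta,\frac{\|\nabla\Phi\|}{1+\|H\|}\Big\},\tag{2.3}$$

where $H$ is a symmetric matrix. The step is accepted if $Ared:=\Phi(x;\rho)-\Phi(x+s;\rho)\ge\eta\,Pred$. Otherwise $\delta$ is halved. The first radius tried at each new point lies in $[\delta_{\min},\delta_{\max}]$.

**ALGORITHM 2.2.** *(The Main Algorithm)*

- *Step 0. (Initialization)* Choose $x_0$, $\tau_{\max}>0$, $\eta\in(0,1)$, $\vartheta\in(0,\frac12]$, and $0<\delta_{\min}\le\delta_{\max}$. Set $k=1$.
- *Step 1. (Reduce the merit function)* Set $\rho_k=2^k$. Starting from $x_{k-1}$, take trust-region steps on $\Phi(\cdot;\rho_k)$ until $\|\nabla\Phi\|\le1/\rho_k$. Call the result the major iterate $x_k$.
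- *Step 2. (Attempt fast convergence)* For $i=k,k-1,\dots,1$, run Algorithm 2.1 with $z_0=x_k$ and $\tau=2^{-i}\tau_{\max}$. Discard the points of any phase that fails.
- *Step 3.* Increase $k$ by one and go to Step 1.

We omit a termination test in order to study rates. A Newton phase that never fails is therefore the last thing the algorithm does.

## 3. Assumptions

Each result specifies which of the following assumptions it uses.

**A₁.** The functions $f$, $h$, and $g$ have locally Lipschitz second derivatives on $\Re^n$.

**A₂.** There is a constant $K_0$ such that $\operatorname{dist}(x,h^{-1}(0))\le K_0\|h(x)\|$ for all $x$ near $x_*$.

**A₃.** The points at which $\Phi$ is evaluated lie in a bounded set. For each $k$, the matrices $H$ used in Step 1 of Algorithm 2.2 are bounded.

Assumption A₂ is used only for the converse, and it does not involve the inequalities. It holds if $m=0$, if $h$ is affine, or if $\nabla h(x_*)$ has full column rank, as assumed in [6]. Assumption A₃ is used only for global convergence.

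## 4. Stationary Points

We first fix the terminology and then compare (1.2) with the standard optimality conditions.

**DEFINITION 4.1.** *(Fritz John Point)* A feasible point $x_*$ is a Fritz John point if $N_*$ contains a vector $y\ne0$ with $\gamma\ge0$ and $\mu\ge0$. Such a vector is a Fritz John multiplier.

**DEFINITION 4.2.** *(Infeasible Stationary Point)* A point is an infeasible stationary point if $\theta>0$ and $\nabla h\,h+\nabla g\,Wg=0$ there.

**DEFINITION 4.3.** *(Type of a Feasible Point)* The type of a feasible point $x_*$ is $(I,r,\nu)$, where $I$ is the active set, $r=\operatorname{rank}A_*$, and $\nu=1$ if and only if $\nabla f_*\in\operatorname{range}A_*$. We denote by $\tau_*$ the smallest positive number among the $|g_i(x_*)|$, the singular values of $A_*$, and $\|Z_*^T\nabla f_*\|$. If there is none, $\tau_*=\infty$.

If $\nu=0$, then $\gamma=0$ for every $y\in N_*$. We also use the notation

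$$C=(f-f_*,\,h,\,g_I),\qquad B=\nabla C(x_*),$$

and write $Q(u,v)\in\Re^{1+q}$ for the second derivative of $C$ at $x_*$. Then $N_*=\ker B$, and (1.2) fails exactly when there is a unit vector $d\in T_*$ such that

$$y^TQ(d,u)=0\qquad\text{for all }y\in N_*,\ u\in T_*.\tag{4.1}$$

A direction $u$ is *critical* if $\nabla f_*^Tu\le0$, $\nabla h_*^Tu=0$, and $\nabla g_I(x_*)^Tu\le0$. For every $u\in T_*$, at least one of $u$ and $-u$ is critical.

**LEMMA 4.1.** *Assume A₁. A feasible point $x_*$ is jointly nonsingular if any one of the following holds, where $\sigma>0$.*

1. *For each critical $u\ne0$, some Fritz John multiplier satisfies $u^T\nabla_x^2l(x_*,y)u>0$.*
2. *For all $x$ near $x_*$, we have $\max\{f(x)-f_*,\theta(x)\}\ge\sigma\|x-x_*\|^2$.*
3. *For all feasible $x$ near $x_*$, we have $f(x)\ge f_*+\sigma\|x-x_*\|^2$, and near $x_*$ the distance to the feasible set is $O(\theta(x))$.*

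*Proof.* Suppose that $d$ satisfies (4.1), and choose its sign so that it is critical. Then $y^TQ(d,d)=0$ for all $y\in N_*$, which contradicts Condition 1.

It also follows that $Q(d,d)=-B^Tw$ for some $w$. Along $x(t)=x_*+td+\frac12t^2w$ with $t\downarrow0$, we have $C(x(t))=tB^Td+o(t^2)$. Hence $f(x(t))\le f_*+o(t^2)$ and $\theta(x(t))=o(t^2)$, which contradicts Condition 2. Under Condition 3 there is a feasible point within $o(t^2)$ of $x(t)$, and it violates the growth inequality. □

Condition 1 is Ioffe's condition. The error bound in Condition 3 follows from the Mangasarian–Fromovitz condition [3]. The next two examples show that (1.2) reaches well beyond one suitable multiplier.

*Example 1.* Minimize $x_1$ subject to $x_1^2-x_2^2=0$ and $x_1x_2=0$. The origin satisfies Condition 2, so it is jointly nonsingular. There is no KKT multiplier, and every Fritz John Hessian has trace zero.

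*Example 2.* Minimize $x_1^2+x_2^4+x_3^4$ subject to $x_1x_2\le0$ and $x_1x_3\le0$. At the origin, $T_*=\Re^3$, $N_*=\Re^3$, and

$$\nabla_x^2l=\begin{pmatrix}2\gamma&\mu_1&\mu_2\\ \mu_1&0&0\\ \mu_2&0&0\end{pmatrix}.$$

Every one of these matrices is singular, and quadratic growth fails. The matrices nevertheless have no common null vector.

The converse needs a form of the classical second-order necessary condition [3, 13], which we prove for completeness. Let $\mathbf 1\in\Re^{1+q}$ have ones in the positions of $f$ and $g_I$, and zeros in those of $h$.

**LEMMA 4.2.** *Assume A₁ and A₂, and let $x_*$ be a local minimizer. For every $u\in T_*$ there is $y\in N_*$ with $\gamma\ge0$, $\mu\ge0$, $\mathbf 1^Ty=1$, and $y^TQ(u,u)\ge0$.*

*Proof.* Let $F(x)$ be the largest of $f(x)-f_*$ and the $g_i(x)$, $i\in I$. Near $x_*$, local minimality gives $F\ge0$ on $h^{-1}(0)$. Since $F$ is locally Lipschitz, A₂ gives a constant $K$ such that $F+K\|h\|\ge0$ near $x_*$. Equivalently, $\max_{y\in Y}y^TC(x)\ge0$, where

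$$Y=\{y:\gamma\ge0,\ \mu\ge0,\ \mathbf 1^Ty=1,\ \|\lambda\|\le K\}.$$

We may assume that $u$ is critical, since $Q(u,u)$ is even in $u$. Substitute $x=x_*+tu+\frac12t^2w$, use $y^TB^Tu\le0$, divide by $t^2$, and let $t\downarrow0$. This gives

$$\max_{y\in Y}y^T\big(B^Tw+Q(u,u)\big)\ge0\qquad\text{for all }w.$$

The set $Y$ is compact and convex, so by the minimax theorem a single $y\in Y$ works for all $w$. That vector satisfies $By=0$ and $y^TQ(u,u)\ge0$. □

## 5. Technical Lemmas

We start with the identification of the type.

**LEMMA 5.1.** *Assume A₁, and let $x_*$ be a feasible point of type $(I,r,\nu)$.*

1. *With this type held fixed, $\|Z^T\nabla f\|$ and $\omega$ are continuous functions of the second-order data at the data of $x_*$.*
2. *The point $x_*$ is jointly nonsingular if and only if $\omega(x_*)>0$.*
3. *If $0<\tau<\tau_*$, then (2.1) selects $(I,r,\nu)$ at all $x$ near $x_*$.*

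*Proof.* If $A\to A_*$, then $A_r\to A_*$, and $A_r$ eventually has rank $r$. Hence $A_r^+\to A_*^+$. Along subsequences, $Z$ and $\{v_j\}$ converge to orthonormal bases of $\ker A_*^T$ and $\ker A_*$. The two quantities in Part 1 do not depend on the choice of orthonormal bases, because $\nabla_x^2l$ is linear in $y$. This proves Part 1.

At $x_*$ the vectors $y_j$ form a basis of $N_*$, which proves Part 2. Part 3 follows from the continuity of $g$, the continuity of singular values, and Part 1. □

The next lemma is the main estimate. Each $y_j$ is only accurate to first order. Its error is multiplied by $Z^TA$, which is itself of first order.

**LEMMA 5.2.** *Assume A₁, and let $x_*$ be feasible and jointly nonsingular. For $x$ near $x_*$, the step computed with the type of $x_*$ satisfies*

$$\|x+s-x_*\|=O(\|x-x_*\|^2).$$

*If $x_*$ is a Fritz John point, then also $\|s\|+R(x)=O(\|x-x_*\|)$.*

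*Proof.* Let $e=x_*-x$ and $t=\|e\|$. Since $A_*$ has rank $r$, we have $\|A-A_r\|\le\|A-A_*\|$. Therefore

$$\|A_r-A_*\|=O(t),\qquad\|A_r^+\|=O(1),\qquad\|Z^TA\|=\|Z^T(A-A_r)\|=O(t).\tag{5.1}$$

Taylor's theorem gives $0=c(x_*)=c(x)+A_r^Te+O(t^2)$. Multiplying by $(A_r^T)^+$, we obtain $(\mathrm{Id}-ZZ^T)e=s^n+O(t^2)$. That is,

$$s^n+ZZ^Te=e+O(t^2).\tag{5.2}$$

We claim that for each $j$ there is $y_j^*\in N_*$ that has the same first component as $y_j$ and satisfies $\|y_j-y_j^*\|=O(t)$.

For $y_j=(0,v_j)$, we have $A_*v_j=(A_*-A_r)v_j=O(t)$. So we may take $y_j^*=(0,v_j-A_*^+A_*v_j)$.

For the remaining multiplier we have $\nu=1$, so $\nabla f_*+A_*v_*=0$ for some $v_*$. Then

$$Z^T\nabla f=Z^T(\nabla f+A_rv_*)=O(t).\tag{5.3}$$

The vector $v=-A_r^+\nabla f$ is bounded and satisfies $\nabla f+A_rv=ZZ^T\nabla f=O(t)$. Hence $\nabla f_*+A_*v=O(t)$. This vector lies in the range of $A_*$, so we may take $y_j^*=(1,\,v-A_*^+(\nabla f_*+A_*v))$. The claim is proved.

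Because the first components agree, (5.1) gives

$$Z^T\big(\nabla_xl(x,y_j)-\nabla_xl(x,y_j^*)\big)=O(t^2).$$

On the other hand, A₁ gives

$$0=\nabla_xl(x_*,y_j^*)=\nabla_xl(x,y_j^*)+H_je+O(t^2).$$

Consequently $Z^T(\nabla_xl(x,y_j)+H_je)=O(t^2)$ for every $j$.

By (5.2), the residual vector in (2.2) has norm $O(t^2)$ at $u=Z^Te$. Its norm is no larger at $u=\bar s^t$. Subtracting the two residuals gives $\|G(\bar s^t-Z^Te)\|=O(t^2)$. By Lemma 5.1, $\omega(x)$ is bounded away from zero, so $\bar s^t=Z^Te+O(t^2)$. Together with (5.2), this yields $s=e+O(t^2)$.

The bound on $R$ follows from $c(x_*)=0$, (5.1), (5.3), and $\chi(x_*)=0$. □

**LEMMA 5.3.** *Assume A₁ and A₃. Each execution of Step 1 of Algorithm 2.2 is finite.*

*Proof.* Fix $k$ and suppose that $\|\nabla\Phi\|>1/\rho_k$ throughout. There are positive constants $K_1$, $K_2$, and $K_3$ such that $Pred\ge K_1\min\{\delta,K_2\}$ and $|Ared-Pred|\le K_3\delta^2$. Hence there is $\bar\delta>0$ such that every step with $\delta\le\bar\delta$ is accepted.

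Every accepted step therefore has $\delta\ge\min\{\delta_{\min},\bar\delta/2\}$ and reduces $\Phi$ by at least a fixed amount. This is impossible, since $\Phi$ is bounded below on bounded sets. □

## 6. Intermediate Results

This section prepares the converse. In Lemmas 6.1 and 6.2 we assume A₁ and A₂, and $x_*=0$ is a local minimizer of type $(I,r,\nu)$ with a unit vector $d\in T_*$ that satisfies (4.1). We write

$$\xi=d^Tx,\qquad z=x-\xi d.$$

The plan is to produce a curve of indistinguishable candidates for the solution, and then to hide the solution on that curve. First we perturb the data so that minimality is strict across $d$. Call a multiplier *positive* if $\gamma\ge0$, $\mu>0$, and $\mathbf 1^Ty>0$.

**LEMMA 6.1.** *There are pairs $(\tilde B,\tilde Q)$ arbitrarily close to $(B,Q)$, with the same $T_*$, $r$, and $\nu$, such that:*

1. *Equation (4.1) holds for $\tilde Q$ and $\ker\tilde B$.*
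2. *The space $\ker\tilde B$ contains a positive vector.*
3. *For each nonzero $u\in T_*\cap d^\perp$, some positive $y\in\ker\tilde B$ satisfies $y^T\tilde Q(u,u)>0$.*

*Proof.* Let $\mathbf 1_g$ have ones in the positions of $g_I$ and zeros elsewhere. For small $\epsilon>0$, put $S=\mathrm{Id}-\epsilon\mathbf 1\mathbf 1_g^T$ and

$$\tilde B^T=SB^T,\qquad\tilde Q(u,v)=SQ(u,v)+\epsilon\,u^T(\mathrm{Id}-dd^T)v\,\mathbf 1.$$

The matrix $S$ subtracts $\epsilon\sum_{i\in I}g_i$ from $f$ and from each $g_i$. This is an invertible recombination of the constraints, together with the addition of constraints to the objective. Hence $T_*$, $r$, and $\nu$ are unchanged.

The space $\ker\tilde B$ consists of the vectors

$$\tilde y=S^{-T}y=y+\frac{\epsilon\,\mathbf 1^Ty}{1-\epsilon|I|}\,\mathbf 1_g,\qquad y\in N_*.$$

For these vectors,

$$\tilde y^T\tilde Q(u,v)=y^TQ(u,v)+\epsilon\,(\mathbf 1^T\tilde y)\,u^T(\mathrm{Id}-dd^T)v.$$

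Part 1 follows at once. If $y$ is supplied by Lemma 4.2, then $\tilde y$ is positive. Taking $u=0$ in that lemma gives Part 2, and taking $u\in T_*\cap d^\perp$ gives Part 3. □

We fix such a pair and drop the tildes. Let $A$ denote the last $q$ columns of $B$, and let $P(x)=B^Tx+\frac12Q(x,x)$.

**LEMMA 6.2.** *There is a polynomial map $\hat C=(\hat f,\hat h,\hat g)$ whose second-order Taylor polynomial at $0$ is $P$. There are also a neighborhood $U$ of $0$ and a smooth curve $\Gamma\subset U$ through $0$, parametrized by $\xi$, such that:*

1. *On $\Gamma$, we have $\hat h=0$ and $\hat g=0$, and the rank and the switch are $r$ and $\nu$. If $\nu=1$, then also $\hat f=0$ on $\Gamma$.*
2. *If $x\in U$ satisfies $\hat h(x)=0$, $\hat g(x)\le0$, and $\nu\hat f(x)\le0$, then $x\in\Gamma$.*

*Proof.* Let $\mathbf e_0\in\Re^{1+q}$ be the first unit vector. Since $A^Td=0$, we have $B^Td=\beta\mathbf e_0$ for some $\beta$, and $\beta=0$ if $\nu=1$.

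By (4.1), $Q(d,u)\in\operatorname{range}B^T$ for all $u\in T_*$. So there is a matrix $D_1$ such that $Q(d,\cdot)-B^TD_1$ vanishes on $T_*=\ker A^T$. This difference therefore equals $MA^T$ for some matrix $M$. With $D=(\mathrm{Id}-dd^T)D_1$ and $a=\beta D_1^Td$, we obtain

$$Q(d,x)=B^TDx+MA^Tx+(a^Tx)\mathbf e_0.\tag{6.1}$$

Let $\bar M=[\,0\ \ M\,]$, a square matrix whose first column is zero. Define

$$\psi(x)=z+\xi Dz+\tfrac12\xi^2Dd\ \in d^\perp,\qquad b(x)=\beta\xi+\xi a^Tz+\tfrac12\xi^2a^Td,$$

$$\hat C(x)=(\mathrm{Id}+\xi\bar M)\,P(\psi(x))+b(x)\mathbf e_0.$$

Note that $b\equiv0$ if $\nu=1$.

The linear part of $\hat C$ is $B^Tz+\beta\xi\mathbf e_0=B^Tx$. By (6.1) and $A^Td=0$, its quadratic part is

$$\tfrac12Q(z,z)+\xi Q(d,z)+\tfrac12\xi^2Q(d,d)=\tfrac12Q(x,x).$$

The map $x\mapsto(\xi,\psi(x))$ is a diffeomorphism on a small neighborhood $U$ of $0$. Let $\Gamma=\{x\in U:\psi(x)=0\}$.

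*Part 1.* Let $P_c$ and $M_c$ consist of the last $q$ rows of $P$ and $M$. Then

$$(\hat h,\hat g)=(\mathrm{Id}+\xi M_c)\,P_c(\psi(x)).\tag{6.2}$$

On $\Gamma$ this vanishes, and its Jacobian is $(\mathrm{Id}+\xi M_c)A^T\psi'(x)$. The matrix $\psi'(x)$ maps onto $d^\perp$, and $A^Td=0$. So the Jacobian has rank $r$ near $0$.

If $\nu=1$, then on $\Gamma$ we have $\hat C=0$, and the Jacobian $(\mathrm{Id}+\xi\bar M)B^T\psi'(x)$ has rank at most $\operatorname{rank}B=r$. So the switch remains $1$. If $\nu=0$, then the Jacobian of $\hat C$ has rank $r+1$ at the origin, and thus at least $r+1$ nearby. So the switch remains $0$.

*Part 2.* Suppose that the statement fails in every neighborhood. Then there are points $x_j\to0$ that satisfy the hypotheses and have $\psi_j=\psi(x_j)\ne0$. We may assume that $\psi_j/\|\psi_j\|\to u$, a unit vector in $d^\perp$.

Let $y\in\ker B$ be positive, and set $y^{(j)}=(\mathrm{Id}+\xi_j\bar M)^{-T}y$. Then $y^{(j)}\to y$. The first component of $y^{(j)}$ equals $\gamma$, because $\bar M\mathbf e_0=0$. Moreover $\gamma b\equiv0$, since $b\equiv0$ if $\nu=1$ and $\gamma=0$ if $\nu=0$. Hence

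$$(y^{(j)})^T\hat C(x_j)=y^TP(\psi_j)=\tfrac12y^TQ(\psi_j,\psi_j).\tag{6.3}$$

For large $j$, every term in the sum on the left is nonpositive.

Apply (6.3) first with the vector from Part 2 of Lemma 6.1. Since $\mu>0$, it gives $\hat g(x_j)=O(\|\psi_j\|^2)$. By (6.2), $A^T\psi_j=O(\|\psi_j\|^2)$, so $u\in T_*$.

Now apply (6.3) with the vector that Part 3 of Lemma 6.1 associates with $u$. The right side is positive for large $j$, which is a contradiction. □

It remains to hide a point on the curve.

**LEMMA 6.3.** *Let $\ell>0$. There is a family of $C^\infty$ functions $\phi_\varsigma:\Re\to[0,\infty)$, indexed by sequences $\varsigma$ of signs, with the following properties.*

1. *The function $\phi_\varsigma$ has exactly one zero $\xi_\varsigma$. This zero satisfies $|\xi_\varsigma|\le\ell$, and all derivatives vanish there.*
2. *Let the signs be independent and uniform. Let a deterministic rule choose each $\xi_k$ from the values and derivatives of $\phi_\varsigma$ at $\xi_1,\dots,\xi_{k-1}$. Then, almost surely, $|\xi_k-\xi_\varsigma|\ge\ell\,8^{-4k}$ for all large $k$.*

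*Proof.* Put $\ell_j=8^{-j}\ell$, $m_0=0$, $m_j=m_{j-1}+4\varsigma_j\ell_j$, and $\xi_\varsigma=\lim m_j$. Then

$$|m_i-m_j|\le\tfrac47\ell_j\quad(i>j),\qquad|\xi_\varsigma-m_j|\le\tfrac47\ell_j.$$

Let $\kappa$ be a smooth function that is zero on $[-1,1]$, positive elsewhere, and equal to one outside $(-16,16)$. Define

$$\phi_\varsigma(\xi)=\sum_{j\ge1}2^{-j^2}\kappa\Big(\frac{\xi-m_j}{\ell_j}\Big).$$

The series and all its termwise derivatives converge uniformly. Each term vanishes in a neighborhood of $\xi_\varsigma$. At any other point, all terms of large index are positive. This proves Part 1.

Suppose that $|\xi-m_j|\ge4\ell_j$. Then $|\xi-\xi_\varsigma|>3\ell_j$, and $|\xi-m_i|>3\ell_j\ge24\ell_i$ for all $i>j$. Near $\xi$, the terms with $i>j$ are therefore the constants $2^{-i^2}$. So the value and all derivatives at $\xi$ depend only on $\varsigma_1,\dots,\varsigma_j$.

We reveal the signs in rounds. In round $k$, we reveal new signs one at a time, and we stop as soon as the newly revealed index $j$ satisfies $|\xi_k-m_j|\ge4\ell_j$. The revealed signs then determine the answer at $\xi_k$, and hence they determine $\xi_{k+1}$.

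Since $m_j=m_{j-1}\pm4\ell_j$, each new sign ends the current round with conditional probability at least $\frac12$. Let $J_k$ be the number of signs revealed in $k$ rounds. By Hoeffding's inequality,

$$\Pr(J_k>4k)\le\Pr\big(\mathrm{Binomial}(4k,\tfrac12)<k\big)\le e^{-k/2}.$$

By the Borel–Cantelli lemma, almost surely $J_k\le4k$ for all large $k$. Since $|\xi_k-\xi_\varsigma|>3\ell_{J_k}$, Part 2 follows. □

## 7. Local Convergence Theory

Given a feasible point $x_*$ and $\varepsilon>0$, let $\mathcal P_\varepsilon$ be the class of pairs consisting of a problem and a point $\tilde x$ such that:

- the problem has the form (1.1), with the same dimensions and with $C^\infty$ functions;
- $\tilde x$ is a strict local minimizer of that problem and has the same type as $x_*$;
- the second-order data at $\tilde x$ are within $\varepsilon$ of those at $x_*$.

An *algorithm* is a measurable rule that chooses each evaluation point $x_{k+1}$. It may use the starting point $x_1$, a random seed, and the values and derivatives of all orders of $f$, $h$, and $g$ at $x_1,\dots,x_k$. It may also be designed for the particular class $\mathcal P_\varepsilon$. In this section, rates are measured per evaluation.

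**THEOREM 7.1.** *Assume A₁. Let $x_*$ be feasible and jointly nonsingular, and let $0<\tau<\tau_*$. Consider the iteration $x_{k+1}=x_k+s$ of Section 2.1, with the type selected by (2.1). There is a constant $K$ such that, from every starting point sufficiently close to $x_*$, the iteration converges to $x_*$ and*

$$\|x_{k+1}-x_*\|\le K\|x_k-x_*\|^2.$$

*Moreover, for some $\varepsilon>0$, the same iteration with the same $\tau$ converges locally and Q-quadratically on every member of $\mathcal P_\varepsilon$.*

*Proof.* By Lemma 5.1, rule (2.1) selects the type of $x_*$ in a neighborhood of $x_*$. By Lemma 5.2, the estimate holds in a smaller ball. If the radius of this ball is at most $1/(2K)$, each step stays in the ball and at least halves the error.

For members of $\mathcal P_\varepsilon$ the type is fixed. By Lemma 5.1, the inequalities $\omega>0$ and $\tau<\tau_*$ therefore persist at $\tilde x$ when $\varepsilon$ is small. The first part then applies at $\tilde x$. □

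By Lemma 4.1, the theorem applies in particular under Ioffe's condition alone. We now prove the converse.

**THEOREM 7.2.** *Assume A₁ and A₂. Let $x_*$ be a local minimizer that is not jointly nonsingular. For every $\varepsilon>0$ and every algorithm, there is a member of $\mathcal P_\varepsilon$ on which*

$$\liminf_{k\to\infty}\|x_k-\tilde x\|^{1/k}\ \ge\ 8^{-4}$$

*holds with probability one, for Lebesgue almost every starting point.*

*Proof.* Translate $x_*$ to the origin. Apply Lemma 6.1 with a small perturbation, and let $\hat C$, $U$, and $\Gamma$ be given by Lemma 6.2. For $\phi_\varsigma$ from Lemma 6.3, define a problem by

$$(f-f_*,\,h,\,g_I)=\hat C(x)+\phi_\varsigma(d^Tx)\,\mathbf 1.$$

For the constraints outside $I$, take the quadratic Taylor polynomials of the original ones. Shrink $U$ so that they are negative on it.

For small $\ell$, let $\tilde x$ be the point of $\Gamma$ with $d^T\tilde x=\xi_\varsigma$. It is feasible. All derivatives of $\phi_\varsigma$ vanish at $\xi_\varsigma$, so Part 1 of Lemma 6.2 shows that $\tilde x$ has the type of $x_*$. If the perturbation and $\ell$ are small enough, its second-order data are within $\varepsilon$ of the original data, for every $\varsigma$.

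We check that $\tilde x$ is a strict local minimizer. Let $x\in U$ be feasible with $f(x)\le f(\tilde x)$. Since $\phi_\varsigma\ge0$, we have $\hat h(x)=0$ and $\hat g(x)\le0$.

- If $\nu=1$, then $f(\tilde x)=f_*$, so $\hat f(x)+\phi_\varsigma(d^Tx)\le0$. Part 2 of Lemma 6.2 gives $x\in\Gamma$. Then $\hat f(x)=0$, and so $\phi_\varsigma(d^Tx)=0$.
- If $\nu=0$, the same lemma gives $x\in\Gamma$, so $\hat g(x)=0$. The set $I$ is not empty, because Lemma 4.2 supplies a multiplier with $\gamma=0$ and $\mathbf 1^Ty=1$. Feasibility therefore forces $\phi_\varsigma(d^Tx)=0$.

In both cases $x=\tilde x$. Thus every $\varsigma$ gives a member of $\mathcal P_\varepsilon$.

Now fix the starting point and the seed. An evaluation at $x_k$ is determined by $x_k$ and by the value and derivatives of $\phi_\varsigma$ at $\xi_k=d^Tx_k$. By Lemma 6.3, for almost every $\varsigma$,

$$\|x_k-\tilde x\|\ge|\xi_k-\xi_\varsigma|\ge\ell\,8^{-4k}\qquad\text{for all large }k.$$

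By Fubini's theorem, there is one $\varsigma$ for which this holds for almost every starting point and almost every seed. □

**COROLLARY 7.3.** *Assume A₁ and A₂, and let $x_*$ be a local minimizer. The following are equivalent.*

1. *The point $x_*$ is jointly nonsingular.*
2. *For some $\varepsilon>0$, one deterministic algorithm using first and second derivatives converges locally and Q-quadratically on every member of $\mathcal P_\varepsilon$.*
3. *For some $\varepsilon>0$, one algorithm converges locally and R-superlinearly, with positive probability, on every member of $\mathcal P_\varepsilon$.*

*Proof.* Theorem 7.1 shows that 1 implies 2, and 2 clearly implies 3. Theorem 7.2 shows that 3 implies 1. □

## 8. Global Convergence Theory

Algorithm 2.2 needs no knowledge of $\tau_*$ or of the type of the solution.

**THEOREM 8.1.** *Assume A₁ and A₃. Exactly one of the following occurs.*

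1. *Some Newton phase never fails. Its iterates converge Q-quadratically to a jointly nonsingular Fritz John point, which lies within $\tau_{\max}$ of the last major iterate.*
2. *There are infinitely many major iterates. Each of their limit points is either an infeasible stationary point or a Fritz John point that is not jointly nonsingular.*

*Proof.* By Lemma 5.3, either some Newton phase is infinite or there are infinitely many major iterates.

Suppose first that a phase with threshold $\tau$ is infinite. Its steps have total length at most $2\tau\le\tau_{\max}$. So $z_j$ converges to a point $x_*$ within that distance of $z_0$, and $R(z_j)\to0$.

Let $(I,r,\nu)$ be any type that is selected infinitely often, and pass to the limit along those iterations. We obtain $h(x_*)=0$, $g_I(x_*)=0$, and $g_i(x_*)\le-\tau$ for $i\notin I$. So $x_*$ is feasible with active set $I$. The first $r$ singular values of $A_*$ are at least $\tau$ and the others vanish, so $\operatorname{rank}A_*=r$. Consequently $\|Z^T\nabla f\|$ tends to $\|Z_*^T\nabla f_*\|$. This limit is zero if $\nu=1$ and at least $\tau$ if $\nu=0$.

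Hence $(I,r,\nu)$ is the type of $x_*$, and this type is selected for all large $j$. We have $\chi(x_*)=0$, so $x_*$ is a Fritz John point. By Lemma 5.1, $\omega(x_*)\ge\tau$, so $x_*$ is jointly nonsingular. Lemma 5.2 gives the quadratic rate.

Now suppose that every phase fails, and let $x_*$ be a limit point of $\{x_k\}$. Step 1 guarantees that

$$\big\|\nabla f_k+\rho_k(\nabla h_k\,h_k+\nabla g_k\,W_kg_k)\big\|\le1/\rho_k.$$

Dividing by $\rho_k$ shows that $x_*$ is an infeasible stationary point if it is not feasible. If it is feasible, normalize the vectors $(1,\rho_kh_k,\rho_kW_kg_k)$ and take a convergent subsequence. The components for inactive constraints are eventually zero, so the limit gives a Fritz John multiplier.

Finally, suppose that this Fritz John point is jointly nonsingular. Fix $i\ge1$ such that

$$\tau=2^{-i}\tau_{\max}<\min\{\tau_*,\ \omega(x_*)\}.$$

For $k\ge i$, the phase with this threshold is run from $x_k$. If $x_k$ is close enough to $x_*$, then Lemmas 5.1 and 5.2 give a constant $K$, independent of $k$ and $j$, such that

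$$\omega(z_j)\ge\tau,\qquad\|s\|+R(z_j)\le K\|z_j-x_*\|\le K2^{-j}\|x_k-x_*\|\le2^{-j}\tau$$

for all $j$. This phase never fails, which is a contradiction. □

In particular, the second alternative cannot occur if a limit point of the major iterates satisfies any of the conditions of Lemma 4.1.

## 9. Concluding Remarks

Joint nonsingularity plays the role for Problem (1.1) that nonsingularity of the Hessian plays without constraints. When it holds, one normal and one tangential step give Q-quadratic convergence, whether or not KKT multipliers exist. When it fails at a minimizer satisfying A₂, neither higher derivatives nor randomization can guarantee more than a linear rate on the nearby problems of the same type.

The converse is a worst-case statement. It does not exclude fast convergence on particular problems that violate (1.2), such as analytic problems or problems with nonisolated solutions and an error bound.

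We have not proved the converse without A₂. One can always write each equality as two inequalities, which leaves (1.2) unchanged and makes A₂ vacuous. Theorem 7.2 then applies, but to the larger class of problems near that formulation.

The limit in the first part of Theorem 8.1 is a Fritz John point and need not be a minimizer. The analysis assumes exact arithmetic, and the region of quadratic convergence depends on $\tau$ and $\omega(x_*)$. We have not studied the numerical performance of the method.
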